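\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\algm}{\mathtt{algm}}
\newcommand{\geom}{\mathtt{geom}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Linear Invariants without Jordan Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A theorem of Tiwari says that an $n$-dimensional linear system has a bounded
invariant defined by $2n$ linear inequalities if every eigenvalue $a+\iota b$
satisfies $a+|b|\le 0$, strictly so when its geometric and algebraic
multiplicities differ. We prove this by a short induction that adds one
eigenvalue, or conjugate pair, at a time. The proof uses no canonical form, no
decomposition of the state space, and no criterion for checking invariance on
faces. A single estimate for a scalar differential equation covers all
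eigenvalues. The same estimate, together with the generalized eigenspaces,
gives Tiwari's sufficient conditions for other numbers of inequalities. We also
show that the eigenvalue condition holds exactly when every invariant defined
by independent two-sided constraints can be completed to a bounded one with
$n$ such constraints.
\end{abstract}

\section{Introduction}

Linear differential equations $\dot x=Ax$ describe the modes of many hybrid and
piecewise linear models. Safety of such a model is usually proved by exhibiting
an invariant, that is, a set that trajectories never leave. It helps if the
invariant is a conjunction of a few linear inequalities, since the rest of the
verification can then be done in linear arithmetic. Following
Tiwari~\cite{Tiwari21}, we call an invariant given by $2s$ inequalities, in $s$
opposite pairs, a \emph{$2s$-LI}. A bounded one in dimension $n$ needs $s\ge n$.

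The main theorem of~\cite{Tiwari21} says when the eigenvalues guarantee $s=n$.
It is enough that they lie in the sector $\{a+\iota b \mid a+|b|\le0\}$, and that
those on its boundary have equal geometric and algebraic multiplicities. The
proofs known to us first bring $A$ to real Jordan form and then treat each kind
of block.

Our contribution is a simpler proof of this theorem. Suppose that some
invariant has been found. An eigenvector modulo its constraints gives a new
complex coordinate $z$ with $\dot z=\lambda z+u$, and the input $u$ is bounded on
the invariant. If $\lambda$ is inside the sector, $z$ cannot leave a large
square. If $\lambda$ is on the boundary, the input can be removed, and then $z$
cannot leave the unit square. We add the square to the invariant and repeat.

The proof is in Section~\ref{sec:main}. Section~\ref{sec:general}, which is not
needed for it, derives the other two sufficient conditions of~\cite{Tiwari21}
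and shows that the hypothesis is exactly what the induction requires in order
to succeed from every starting point.

\section{Preliminaries}

\subsection{Polyhedra and Invariant Sets}

We fix a real $n\times n$ matrix $A$. A set $P\subseteq\RR^n$ is an
\emph{invariant} if $e^{tA}P\subseteq P$ for all $t\ge0$. For a real $s\times n$
matrix $F$, let
\[
 P_F=\{x\in\RR^n \mid \|Fx\|_\infty\le1\}.
\]
We allow $s=0$, in which case $P_F=\RR^n$.

\begin{definition}[$2s$-LI]
A $2s$-LI is an invariant $P_F$ where $F$ has $s$ rows. Its rank is the rank
of $F$.
\end{definition}

A $2s$-LI is bounded exactly when its rank is $n$. Since $F=0$ always gives an
invariant, our theorems specify the rank.

\subsection{Eigenvalues}

Constraints are row vectors, so we let $A$ act on the space $\CC^n$ of rows by
$v\mapsto vA$. All eigenvectors are left eigenvectors. We write $\algm(\lambda)$
and $\geom(\lambda)$ for the algebraic and geometric multiplicities.

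If $\geom(\lambda)=\algm(\lambda)$, there is a polynomial $q$, real when
$\lambda$ is real, with
\begin{equation}\label{eq:q}
 q(\lambda)\ne0 \qquad\mbox{and}\qquad q(A)(A-\lambda I)=0 .
\end{equation}
Indeed, let $q$ be the characteristic polynomial of $A$ on the quotient by the
$\lambda$-eigenspace. Equality of the multiplicities gives $q(\lambda)\ne0$, and
by Cayley--Hamilton $q(A)$ maps every vector into that eigenspace.

For complex numbers $\lambda=a+\iota b$ and $z$, we put
\[
 \delta(\lambda)=-a-|b|, \qquad \|z\|=\max(|\re z|,|\im z|),
\]
and call $\delta(\lambda)$ the \emph{margin} of $\lambda$. For a row $v\in\CC^n$,
imposing $\|vx\|\le1$ on $P_F$ amounts to appending the rows $\re v$ and $\im v$
to $F$, or just $v$ if it is real.

\section{Motivation and Related Work}

The sector condition goes back to Bitsoris~\cite{Bitsoris91} and to Kiendl,
Adamy and Stelzner~\cite{Kiendl92}. Further relations between the spectrum and
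invariant polytopes, or polyhedral Lyapunov functions, appear
in~\cite{Bobyleva01,Farina98}, and nontrivial Jordan blocks are treated
in~\cite{Sajja13}. We take our statements, including the conditions on
multiplicities, from~\cite{Tiwari21}.

The proof in~\cite{Tiwari21} combines the real Jordan form, four lemmas for four
kinds of block, and a criterion from~\cite{Taly09} that reduces invariance to
inequalities on faces. The shortest version of this argument that we know is
that of Sun, Anderson and Chen~\cite[Theorem~2, sufficiency]{Sun23}. For
nonsingular $A$, they rescale the real Jordan blocks until the matrix is
diagonally dominant. To obtain an invariant one then applies a criterion as
above, or the logarithmic norm bound on $e^{tA}$.

That version is brief because the real Jordan form does most of the work. It
splits the space into generalized eigenspaces, splits these into chains, and
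pairs up conjugate chains. The proof below neither quotes nor reproves these
splittings. It asks only for one eigenvector at a time. It also bounds the
trajectories directly, so there is no separate passage from matrix
inequalities to invariance.

The individual devices are classical. Taking an eigenvector in a quotient is
the usual step in triangularizing a matrix~\cite{Horn12}. Weakening a coupling
by rescaling, and using squares and regular polygons for complex eigenvalues,
are ideas we keep from the earlier proofs. Lemma~\ref{lem:cut} is the standard
variation of constants estimate for a cascade, and its series bound is the
trick known as uniformization for Markov chains.

\section{Synthesizing Linear Invariants}\label{sec:main}

The following is Theorem~1 of~\cite{Tiwari21}, where each condition is listed
separately for real and nonreal eigenvalues.

\begin{theorem}[Sufficient condition for a bounded $2n$-LI]\label{thm:main}
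The system $\dot x=Ax$ has a $2n$-LI of rank $n$ if every eigenvalue
$\lambda=a+\iota b$ of $A$, real or not, satisfies
\begin{itemize}
\item[(a)] $a+|b|\le0$, and
\item[(b)] $a+|b|<0$ whenever $\geom(\lambda)<\algm(\lambda)$.
\end{itemize}
\end{theorem}

We need one lemma, which says when a constraint can be added to an invariant.

\begin{lemma}\label{lem:cut}
Let $P$ be an invariant, and let $vA=\lambda v+w$, where $v,w\in\CC^n$ and
$\delta=\delta(\lambda)\ge0$. If $\|wx\|\le\delta$ for all $x\in P$, then
$\{x\in P \mid \|vx\|\le1\}$ is an invariant.
\end{lemma}
\begin{proof}
Since $\|\iota z\|=\|z\|$, the power series of $e^{\iota bt}$ gives
\begin{equation}\label{eq:decay}
 \|e^{\lambda t}z\|\;\le\; e^{at}e^{|b|t}\|z\|\;=\;e^{-\delta t}\|z\|
 \qquad (t\ge0).
\end{equation}
Take a trajectory with $x(0)\in P$ and $\|vx(0)\|\le1$. It stays in $P$, and
$z=vx$ satisfies $\dot z=\lambda z+wx$. Hence
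\[
 \|z(t)\|
 =\Bigl\|e^{\lambda t}z(0)+\int_0^t e^{\lambda\tau}\,wx(t-\tau)\,d\tau\Bigr\|
 \le e^{-\delta t}+\int_0^t\delta e^{-\delta\tau}\,d\tau=1
\]
for all $t\ge0$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
We maintain an invariant $P_F$ such that the rows of $F$ are independent and
their complex span $W$ satisfies $WA\subseteq W$. Initially $F$ has no rows. It
suffices to show that rows can be added as long as $W\ne\CC^n$.

Choose an eigenvector of $A$ on $\CC^n/W$, that is,
\[
 vA=\lambda v+w, \qquad v\notin W,\quad w\in W .
\]
Since $A$ and $F$ are real, we can take $v$ real if $\lambda$ is real. An
eigenvalue on a quotient is an eigenvalue of $A$, so $\delta=\delta(\lambda)\ge0$
by~(a). We arrange that $\|wx\|\le\delta$ on $P_F$ as follows.
\begin{itemize}
\item If $\delta>0$, multiply $v$ and $w$ by a small positive number. This works
because $w$ is a combination of rows of $F$, so $wx$ is bounded on $P_F$.
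\item If $\delta=0$, then (b) provides a polynomial $q$ as in~\eqref{eq:q}.
Replace $v$ by $vq(A)$. This vector equals $q(\lambda)v$ modulo $W$, so it is
still outside $W$, and it has $w=0$.
\end{itemize}
By Lemma~\ref{lem:cut}, we may add the constraint $\|vx\|\le1$. For real
$\lambda$, this appends the single row $v\notin W$. Otherwise it appends $\re v$
and $\im v$. These are independent modulo $W$, because $v$ and $\bar v$ are
eigenvectors on $\CC^n/W$ for the distinct eigenvalues $\lambda$ and
$\bar\lambda$. In both cases $A$ maps the new span $W+\CC v+\CC\bar v$ into
itself. \qed
\end{proof}

The proof is a synthesis procedure. If $w=\sum_i c_iF_{i,*}\ne0$, the small
number in the first case can be taken to be $\delta/\sum_i\|c_i\|$.

\begin{example}
Consider the system
\[
 \dot x_1=-x_1-x_2,\qquad \dot x_2=x_1-x_2,\qquad
 \dot x_3=3x_1-x_3,\qquad \dot x_4=x_3 .
\]
The coordinate $x_1+\iota x_2$ has $\lambda=-1+\iota$ and no input, which gives
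$|x_1|\le1$ and $|x_2|\le1$. Next, $x_3$ has $\lambda=-1$, margin $1$ and input
$3x_1$, which gives $|x_3/3|\le1$. Finally, $x_4$ has $\lambda=0$ and input $x_3$.
Here $q(\xi)=(\xi^2+2\xi+2)(\xi+1)$ and $(0,0,0,1)\,q(A)=(3,-3,2,2)$. So
$|3x_1-3x_2+2x_3+2x_4|\le1$ completes a bounded $8$-LI. \qed
\end{example}

\section{Generalized Sufficient Condition and a Converse}\label{sec:general}

Eigenvalues outside the sector can be skipped or, if their real part is
negative, handled by a polygon with more sides. For each eigenvalue
$\lambda=a+\iota b$ with $b>0$, choose an integer $k=k(\lambda)\ge2$ and take its
margin to be
\[
 \delta_k(\lambda)=-a-b\tan\frac{\pi}{2k}.
\]
Note that $\delta_2=\delta$. A real eigenvalue has $k(\lambda)=1$ and keeps its
margin $-\lambda$. Let $d(\lambda)$ be $\algm(\lambda)$, $\geom(\lambda)$ or $0$,
according as the margin is positive, zero or negative.

\begin{theorem}[Generalized sufficient condition]\label{thm:general}
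For every real $A$ and every such choice of the $k(\lambda)$, the system
$\dot x=Ax$ has a $2s$-LI of rank $r$, where, summing over distinct eigenvalues,
\[
 s=\sum_{\im\lambda\ge0}k(\lambda)\,d(\lambda),\qquad
 r=\sum_{\im\lambda=0}d(\lambda)+2\sum_{\im\lambda>0}d(\lambda).
\]
\end{theorem}

Choosing $k=2$ for all nonreal eigenvalues gives Theorem~2 of~\cite{Tiwari21}.
The general case gives its Theorem~3, since for $a<0$ the margin has the sign of
$k-\pi/(2\arctan|a/b|)$. We count each conjugate pair once, as the examples
in~\cite{Tiwari21} do. Any larger count follows by repeating rows.

The square is now replaced by a regular $2k$-gon. Put $\omega=e^{\iota\pi/k}$ and
consider the norm $\|z\|_{(k)}=\max_{0\le j<k}|\re(\omega^jz)|$ on the real
vector space $\CC$.

\begin{lemma}\label{lem:polygon}
For $b>0$ and $k\ge2$, Lemma~\ref{lem:cut} holds with $\|\cdot\|_{(k)}$ and
$\delta=\delta_k(\lambda)$.
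\end{lemma}
\begin{proof}
Only~\eqref{eq:decay} has to be checked. Let $\beta=b/\sin(\pi/k)$. Then
$\beta(1-\cos(\pi/k))=b\tan(\pi/(2k))$, so $\lambda=-\delta-\beta+\beta\omega$.
Since $\omega^k=-1$, we have $\|\omega z\|_{(k)}=\|z\|_{(k)}$. The power series of
$e^{\beta\omega t}$ therefore gives
$\|e^{\lambda t}z\|_{(k)}\le e^{-(\delta+\beta)t}e^{\beta t}\|z\|_{(k)}
=e^{-\delta t}\|z\|_{(k)}$. \qed
\end{proof}

To count rows we use the textbook fact that $\CC^n$ is the direct sum of the
generalized eigenspaces, which have dimensions $\algm(\lambda)$.

\begin{proof}[of Theorem~\ref{thm:general}]
For each eigenvalue with $b\ge0$ and nonnegative margin, list a basis of the
left kernel of $A-\lambda I$. If the margin is positive, extend it successively to
bases of the left kernels of $(A-\lambda I)^2,(A-\lambda I)^3,\ldots$\,. This
lists $d(\lambda)$ vectors, which we take real if $\lambda$ is real. For each
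listed $v$, the row $w=v(A-\lambda I)$ is a combination of earlier vectors, and
it is zero if the margin is zero.

Start from the invariant $\RR^n$ and go through the list. When $v$ is reached,
$wx$ is bounded on the current invariant. After rescaling $v$, we can therefore
append the row $v$ by Lemma~\ref{lem:cut} if $\lambda$ is real, and the $k$ rows
$\re(\omega^jv)$ by Lemma~\ref{lem:polygon} otherwise. This produces $s$ rows.
Their complex span is that of the listed vectors and their conjugates, which has
dimension $r$. \qed
\end{proof}

Conditions (a) and (b) of Theorem~\ref{thm:main} are not necessary for the
existence of a bounded $2n$-LI~\cite[Example~3]{Tiwari21}. Our induction proves
more than existence, however, and for the stronger conclusion they are
necessary.

\begin{theorem}[Necessary and sufficient condition for completion]
\label{thm:completion}
Conditions (a) and (b) hold for all eigenvalues if and only if every $2r$-LI
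$P_F$ of rank $r$, $0\le r\le n$, can be turned into a $2n$-LI of rank $n$ by
appending $n-r$ rows to $F$.
\end{theorem}
\begin{proof}
Assume (a) and (b). If $Fx=0$, the line through $x$ lies in $P_F$, and so does its
image under $e^{tA}$. Thus $Fe^{tA}x=0$ for $t\ge0$, and $FAx=0$. It follows that
the row span $W$ of $F$ satisfies $WA\subseteq W$. Hence the induction for
Theorem~\ref{thm:main} can start at $F$.

Now assume that (a) or (b) fails. With $k=2$, the proof of
Theorem~\ref{thm:general} gives an invariant $P_F$ with $r<n$ independent rows.
Their span $W$ contains all eigenvectors with $\delta(\lambda)\ge0$ and all
generalized eigenvectors with $\delta(\lambda)>0$. Suppose that $F$ has a
completion $G$. Then the unit cube is an invariant for $\dot y=My$, where
\[
 M=GAG^{-1}=\begin{pmatrix}Y&0\\ C&X\end{pmatrix}
\]
and $Y$ is $r\times r$. At the point with $y_i=1$ and
$y_j=\operatorname{sign}m_{ij}$ for $j\ne i$, we must have $\dot y_i\le0$. So
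$m_{ii}+\sum_{j\ne i}|m_{ij}|\le0$, and hence $m_{ii}^2\ge\sum_{j\ne i}m_{ij}^2$.
Applying this to the last $n-r$ rows, we get
\begin{equation}\label{eq:trace}
 \tr X^2=\sum_{i,j}x_{ij}x_{ji}
 \;\ge\;\sum_i x_{ii}^2-\sum_{i\ne j}x_{ij}^2
 \;\ge\;\sum_{i,j}c_{ij}^2 .
\end{equation}
An eigenvalue $a+\iota b$ of $X$ has $a\le0$, since all trajectories are bounded.
Its margin is at most $0$, since eigenvalues of positive margin have their whole
multiplicity in $Y$. Thus $|a|\le|b|$ and $\tr X^2=\sum(a^2-b^2)\le0$, which
forces $C=0$. But then every eigenvector $u$ of $X$ gives an eigenvector
$(0,u)G$ of $A$ outside $W$. So all eigenvalues of $X$ have negative margin, and
$\tr X^2<0$. This contradicts~\eqref{eq:trace}. \qed
\end{proof}

\section{Conclusion}

Under the sector and multiplicity conditions, a bounded $2n$-LI can be built
greedily from eigenvectors of quotients, and one scalar estimate justifies each
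step. Those conditions characterize the systems for which every invariant with
independent constraints can be completed. The question raised
in~\cite{Tiwari21}, of characterizing the systems that have at least one bounded
$2n$-LI, is not settled here.

\end{document}
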